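# The Exact Efficiency Range of Composite Asymmetric Least Squares for Volatility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite asymmetric least squares (CALS) estimates linear GARCH volatility from $K$ expectile regressions that share one direction. In this article, we determine how much it can gain or lose against a single least squares regression of absolute returns. First, we show that the asymptotic variances of the two estimators differ by a factor that depends only on the innovation law. Then, we find the exact range of this relative efficiency over symmetric laws for every equally spaced grid of odd size. The upper end is $\{4K/(K+3)\}^2$, and the lower end is an explicit finite-dimensional minimum. For the usual 19 levels, the range runs from 0.169 to 11.93. Unlike composite quantile regression in the location model, CALS loses its efficiency guarantee as the grid is refined: the lower end is asymptotic to $8192/(9375\log K)$. Allowing skewed innovations halves this constant and removes the upper bound. Down-weighting the extreme levels restores a guarantee for symmetric laws that is uniform in $K$.

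## 1. Introduction

Under a GARCH model, conditional value at risk (VaR) and expected shortfall (ES) are multiples of the volatility, so their estimation starts with a volatility estimate. In the linear GARCH model, volatility is linear in past absolute returns. The simplest estimator therefore regresses absolute returns on their own lags, as in Schwert (1989). Xiao and Koenker (2009) combined several quantile autoregressions instead. Wu et al. (2018) replaced the quantiles by the expectiles of Newey and Powell (1987) and imposed a common direction within the loss function. They called the estimator CALS, recommended 9 to 19 equally spaced levels, and stated a sandwich formula for its variance. They did not compare it with least squares (LS).

The main argument for composite methods comes from the location model. Zou and Yuan (2008) showed that, as the number of levels grows, the efficiency of composite quantile regression relative to LS tends to a limit above 70% for every error density. This limit is the Wilcoxon efficiency, whose infimum is $108/125$ (Hodges and Lehmann, 1956). Lin and Mou (2025) derived the efficiency of composite $L^p$-quantile regression, which includes expectiles, and evaluated it for particular error families, again in the location model.

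For scale, Bickel and Lehmann (1976) showed that power deviations have a positive efficiency bound relative to the standard deviation, whereas trimmed standard deviations do not. Efficiency comparisons in GARCH-type models are given by Berkes and Horváth (2004) and Fan et al. (2014) for quasi-likelihoods, and by Lei and Zhu (to appear) for composite quantiles. We know of no sharp distribution-free efficiency bound for a composite expectile estimator.

In this article, we obtain such bounds for CALS. The difficulty comes from the product form of its loss, through which the innovation expectiles enter the score both as knots and as weights. The extremal problem is therefore nonlinear in the innovation law, and its answer differs from that of the location model.

Section 2 reviews the two estimators, and Section 3 reduces their comparison to one scalar. Section 4 gives the range of that scalar. Section 5 reports some numerical values, and Section 6 concludes. All proofs are in the appendix.

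## 2. Review of the two estimators and motivation

### 2.1. Review of CALS

We write the linear GARCH model in its ARCH($\infty$) form,
$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t=1+\sum_{i\ge1}a_i|Y_{t-i}|,\qquad a_i\ge0,\quad \sum_ia_i<\infty .$$
The intercept is normalised to one, so the scale of $\varepsilon_t$ is free. For a truncation order $m$, let
$$x_t=(1,|Y_{t-1}|,\dots,|Y_{t-m}|)^T,\qquad \eta_0=(1,a_1,\dots,a_m)^T.$$

Throughout, $K=2N-1\ge3$ and $\tau_k=k/(K+1)$. With $\rho_\tau(s)=|\tau-I(s<0)|s^2$, CALS minimises
$$\frac1n\sum_{t=1}^n\sum_{k=1}^K\rho_{\tau_k}(Y_t-u_k\eta^Tx_t)\tag{1}$$
over $u\in\mathbb R^K$ and $\eta\in\mathbb R^{m+1}$. The estimator $\tilde\eta$ is the minimising $\eta$, rescaled to have first coordinate one.

### 2.2. Motivation: least squares as the benchmark

The conditional mean of $|Y_t|$ is proportional to $\sigma_t$. Thus $\eta_0$ can also be estimated by regressing $|Y_t|$ on $x_t$ and dividing by the fitted intercept. We denote this estimator by $\check\eta$. It uses the same regressors and moment conditions as CALS, and it has a closed form. It is therefore natural to ask what the non-convex problem (1) gains in return, and whether it is safe in the sense of Zou and Yuan (2008).

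## 3. Asymptotic properties of the two estimators

We use the following conditions.

**Assumption A1.** The $\varepsilon_t$ are i.i.d. with mean zero and a bounded density, and $\varepsilon_t$ is independent of $\{Y_s:s<t\}$.

**Assumption A2.** $\{Y_t\}$ is strictly stationary and strongly mixing at a geometric rate, and $\mathbf E|Y_t|^{4+\varrho}<\infty$ for some $\varrho>0$.

**Assumption A3.** $1\le m=O(\log n)$ and $\sum_{i>m}a_i=O(1/n)$.

For an invertible GARCH model the $a_i$ decay geometrically, so A3 holds when $m$ is a large multiple of $\log n$.

Let $F$ be the law of $\varepsilon$ and $\mu_k$ its $\tau_k$-expectile. Put $\varphi_k(s)=|\tau_k-I(s<0)|s$ and $\omega_k=\mathbf E|\tau_k-I(\varepsilon<\mu_k)|$. Define
$$\psi(s)=\sum_{k}\mu_k\varphi_k(s-\mu_k),\quad D=\sum_k\omega_k\mu_k^2,\quad V_K=\frac{\mathbf E\psi(\varepsilon)^2}{D^2},\quad V_0=\frac{\mathbf{Var}|\varepsilon|}{(\mathbf E|\varepsilon|)^2}.\tag{2}$$
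Note that $\mathbf E\psi(\varepsilon)=0$. Finally, let $G=\mathbf E x_tx_t^T$, $H=\mathbf E\sigma_t^2x_tx_t^T$ and $\Pi=I_{m+1}-\eta_0(1,0,\dots,0)$.

**Theorem 3.1.** *Under Assumptions A1–A3, let $c_n\in\mathbb R^{m+1}$ be unit vectors with first coordinate zero, and put $s_n^2=c_n^T\Pi G^{-1}HG^{-1}\Pi^Tc_n$. Then, for fixed $K$,*
$$\frac{\sqrt n\,c_n^T(\tilde\eta-\eta_0)}{s_n}\xrightarrow{d}N(0,V_K),\qquad \frac{\sqrt n\,c_n^T(\check\eta-\eta_0)}{s_n}\xrightarrow{d}N(0,V_0).$$

Hence, for every contrast and whatever the GARCH coefficients, the asymptotic relative efficiency of CALS is
$$\mathrm{ARE}_K(F)=V_0/V_K .$$
It does not depend on the scale of $F$. Values above one favour CALS.

## 4. Efficiency range of CALS estimation

Let $\mathcal F$ be the class of laws with a density, mean zero and finite variance. Let $\mathcal F_s$ consist of its symmetric members.

### 4.1. A fixed number of levels

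For $1\ge b_1\ge\dots\ge b_{N-1}>0$, define
$$e_j(b)=\Big\{\sum_{i=j}^{N-1}\frac{N}{i(i+1)b_i}\Big\}^{-1},\qquad \ell_K=\min_{b:\ e_1(b)\ge1/N}\Big\{\frac{\sum_jj\,e_j(b)\,b_j}{\sum_jj\,e_j(b)}\Big\}^2.\tag{3}$$
The constraint forces $b_i\ge1/\{i(i+1)\}$, so the minimum exists and is positive.

**Theorem 4.1.** *For every odd $K\ge3$,*
$$\inf_{\mathcal F_s}\mathrm{ARE}_K=\ell_K,\qquad \sup_{\mathcal F_s}\mathrm{ARE}_K=\Big(\frac{4K}{K+3}\Big)^2,\qquad \sup_{\mathcal F}\mathrm{ARE}_K=\infty .$$

Under symmetry, CALS is therefore never 16 times as efficient as LS, and 16 is the best constant valid for all $K$. Since $\mathrm{ARE}_K$ is continuous along mixtures, every value strictly between the two ends occurs.

**Corollary 4.2.** *Over $\mathcal F_s$, the ends of the range are $1/4$ and $4$ when $K=3$. When $K=19$, they are $\ell_{19}\in(0.1690,\,0.1691)$ and $(38/11)^2$.*

### 4.2. A growing number of levels

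We next refine the grid, allowing also a bound on the tail weight. For $0<v\le\infty$, let $\mathcal F(v)$ and $\mathcal F_s(v)$ be the subclasses with $V_0<v$.

**Theorem 4.3.** *As $\min(K,v)\to\infty$,*
$$\inf_{\mathcal F_s(v)}\mathrm{ARE}_K\sim\frac{8192}{9375\,\log\min(K,v)},\qquad \inf_{\mathcal F(v)}\mathrm{ARE}_K\sim\frac{4096}{9375\,\log\min(K,v)} .$$
*Moreover, $\inf_{F\in\mathcal F_s}\limsup_{K\to\infty}\mathrm{ARE}_K(F)=0$.*

The last statement takes the limits in the order used by Zou and Yuan (2008). It shows that their guarantee has no counterpart for CALS.

The asymptotically least favourable laws have two parts. In the main part, $|\varepsilon|$ follows a truncated version of
$$F_*(r)=\frac{1-5c/r^2}{(1-c/r^2)^3},\qquad r\ge\frac{16}{25},\qquad c=\frac{256}{3125}.\tag{4}$$
The second part is a distant contamination that carries a vanishing share of $\mathbf E|\varepsilon|$. It inflates the extreme expectiles, and by (2) CALS then gives those levels more weight.

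All the laws used to approach the bounds in Theorems 4.1 and 4.3 have bounded densities and moments of every order. The loss of efficiency is thus not caused by a failure of the moment condition.

### 4.3. Weighting the levels

Let $\lambda_j=j/N$ for $1\le j<N$. Suppose that the terms of (1) at the levels $(1\pm\lambda_j)/2$ are multiplied by $w_j>0$. Theorem 3.1 and its proof remain valid with these weights inserted in $\psi$ and $D$. Denote the resulting efficiency by $\mathrm{ARE}^w_K$.

**Proposition 4.4.** *With $W=\sum_jw_j\lambda_j^2/(1-\lambda_j)$,*
$$\frac{\sum_jw_j\lambda_j^2(1-\lambda_j)}{W}\le\inf_{\mathcal F_s}\mathrm{ARE}_K^w\le\frac{2\pi\sum_jw_j\lambda_j}{W}.$$
*The upper bound holds even for the infimum over mixtures of two centred normal laws. With weights proportional to $\min(\tau_k,1-\tau_k)$, the lower bound exceeds $1/10$ for every $K$.*

For equal weights, $W\sim N\log N$. The order $1/\log K$ is therefore already reached within Tukey's (1960) contaminated normal model.

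## 5. Numerical results

Table 1 concerns the 19 levels used by Wu et al. (2018). The outer entries come from Corollary 4.2. The other three are numerical evaluations of (2) and are not used in any proof. The $t(4)$ law appears in the simulations of Wu et al. (2018), although it lies just outside Assumption A2.

**Table 1.** Efficiency of CALS relative to LS for $K=19$.

| Symmetric infimum | $t(4)$ | Laplace | Normal | Symmetric supremum |
|---|---|---|---|---|
| 0.169 | 0.76 | 0.89 | 1.12 | 11.93 |

The convergence in Theorem 4.3 is slow: its formula gives 0.30 at $K=19$. For grids of practical size, (3) should be used.

## 6. Conclusion and further discussion

We have found the exact efficiency range of CALS relative to least squares on absolute returns. With symmetric innovations and 19 levels, the asymptotic variance of CALS can be almost twelve times smaller, or almost six times larger. For equally weighted levels, the worst case deteriorates without bound as the grid is refined.

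Our results concern the volatility step. Forecasts of VaR and ES also contain the error of the estimated innovation quantile or tail mean, so their variance ratio need not equal $\mathrm{ARE}_K$. For skewed laws we have determined the lower end only asymptotically, and its value at fixed $K$ remains open.

## Appendix A. Proof

### A.1. Proof of Theorem 3.1

We write $\tilde O$ and $\tilde O_p$ for orders up to powers of $\log n$. The letter $\epsilon$ denotes a small positive constant that may decrease from line to line. Put $\nu=\mathbf E|\varepsilon|$ and $r_t=\sigma_t-\eta_0^Tx_t\ge0$, so that $\|r_t\|_{L^4}=O(1/n)$.

*The design.* The sequence $|Y_t|-\nu\sigma_t$ is a nondegenerate white noise, obtained from the centred $|Y_t|$ by an absolutely summable filter. Hence the spectral density of $|Y_t|$ is bounded below, and for some $C>0$,
$$\mathbf E(\beta^Tx_t)^2\ge C\sum_{i\ge1}\beta_i^2+\Big(\beta_0+\mathbf E|Y_t|\sum_{i\ge1}\beta_i\Big)^2 .$$
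Thus $\|G^{-1}\|=O(m)$. Also $\|G\|=O(m)$, and $H\ge G$ because $\sigma_t\ge1$.

Let $Z_t$ be a product of at most four coordinates of $x_t$, and truncate it at $n^{1/4}$. The discarded part has mean $O(n^{-\varrho/16})$. By mixing, the sample mean of the truncated part has variance $O(mn^{-1/2})$. Both bounds are uniform over such products. Therefore
$$\hat G:=\frac1n\sum x_tx_t^T=G+O_p(n^{-\epsilon}),\qquad \frac1n\sum\sigma_t^2x_tx_t^T=H+O_p(n^{-\epsilon}).\tag{A.1}$$

*The rate.* Regard (1) as a function $Q$ of the matrix with columns $\beta_k=u_k\eta$. When $\hat G$ is invertible, $Q$ is coercive, so it has a minimiser on the closed set of matrices of rank at most one. Let
$$g_k(\beta)=\frac1n\sum x_t\varphi_k(Y_t-\beta^Tx_t),\qquad S_k=\frac1n\sum x_t\sigma_t\varphi_k(\varepsilon_t-\mu_k).$$
The summands of $S_k$ are martingale differences, so $S_k=\tilde O_p(n^{-1/2})$. Since $\varphi_k$ is Lipschitz and positively homogeneous, $g_k(\mu_k\eta_0)=S_k+\tilde O_p(1/n)$.

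Let $\Delta_k=\tilde\beta_k-\mu_k\eta_0$ at a minimiser. The matrix with columns $\mu_k\eta_0$ is feasible, so strong convexity of $Q$ gives
$$0\ge-2\sum_kg_k(\mu_k\eta_0)^T\Delta_k+\tau_1\sum_k\Delta_k^T\hat G\Delta_k .$$
Hence $\Delta_k=\tilde O_p(n^{-1/2})$. As $\mu_K\ne0$, the normalisation of $\tilde\eta$ is possible with probability tending to one, and $\tilde u_k-\mu_k$ and $\tilde\eta-\eta_0$ have the same rate.

*The expansion.* We use the inequality
$$\big|\varphi_k(s-d)-\varphi_k(s)+|\tau_k-I(s<0)|\,d\big|\le|d|\,I(|s|\le|d|)$$
with $s=\sigma_t(\varepsilon_t-\mu_k)$ and $d=\Delta_k^Tx_t-\mu_kr_t$. With probability tending to one, for all $t$,
$$|d|\le d_t:=n^{-2/5}\|x_t\|+|\mu_k|r_t .$$
The bound $d_t$ depends only on the past. By the bounded density,
$$\mathbf E\big[\|x_t\|\,d_t\,I(|s|\le d_t)\big]=O(\mathbf E\|x_t\|d_t^2)=\tilde O(n^{-4/5}).$$
The martingale average of $(|\tau_k-I(\varepsilon_t<\mu_k)|-\omega_k)x_tx_t^T$ is $\tilde O_p(n^{-1/2})$. Together with (A.1), this gives
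$$g_k(\tilde\beta_k)=S_k-\omega_kG\Delta_k+O_p(n^{-1/2-\epsilon}).$$

The first-order condition in $\eta$ is $\sum_k\tilde u_kg_k(\tilde\beta_k)=0$. Moreover,
$$\Delta_k=\mu_k(\tilde\eta-\eta_0)+(\tilde u_k-\mu_k)\eta_0+\tilde O_p(1/n).$$
Multiply the first-order condition by $\Pi G^{-1}$, and use $\Pi\eta_0=0$ and $\Pi(\tilde\eta-\eta_0)=\tilde\eta-\eta_0$. We obtain
$$\tilde\eta-\eta_0=\Pi G^{-1}\frac1n\sum x_t\sigma_t\frac{\psi(\varepsilon_t)}{D}+O_p(n^{-1/2-\epsilon}).\tag{A.2}$$

If $\check\beta$ is the LS coefficient vector, then $\check\eta-\eta_0=\Pi(\check\beta-\nu\eta_0)/\check\beta_0$. By (A.1), the expansion (A.2) therefore holds for $\check\eta$ with $\psi(\varepsilon_t)/D$ replaced by $|\varepsilon_t|/\nu-1$.

*The limit.* We have $s_n^2\ge1/\|G\|$, so the remainders are negligible. The vector $f_n=G^{-1}\Pi^Tc_n/s_n$ satisfies $f_n^THf_n=1$ and $\|f_n\|^2=O(m)$. By (A.1), $n^{-1}\sum(f_n^Tx_t\sigma_t)^2\to1$ in probability. The summands have moments of order $2+\varrho/2$ that are $\tilde O(1)$, which gives Lyapunov's condition. The martingale central limit theorem proves both claims. ∎

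### A.2. Notation for the remaining proofs

For $r>0$, let
$$P_\pm(r)=2\mathbf E(\pm\varepsilon-r)_+,\qquad M_\pm(r)=2\mathbf E[\pm\varepsilon\, I(\pm\varepsilon>r)] .$$
These functions are nonincreasing, and $P_\pm\le M_\pm\le\mathbf E|\varepsilon|$.

For $0<\lambda<1$, put $z=(1-\lambda)/\lambda$. Since $\mathbf E\varepsilon=0$, the expectile at level $(1\pm\lambda)/2$ is $\pm e^\pm$, where $e^\pm>0$ solves
$$P_\pm(e^\pm)=ze^\pm.\tag{A.3}$$
We write $M^\pm=M_\pm(e^\pm)$, and a subscript $j$ refers to $\lambda_j=j/N$. We often use $z_j\ge(N-j)/N$ and its consequence $\sum_jz_j^{-1/2}\le2N$.

The level $1/2$ contributes nothing to $\psi$ or $D$. At the level $(1\pm\lambda)/2$, (A.3) gives $\omega=\lambda M^\pm/(2e^\pm)$. Therefore
$$D=\frac12\sum_j\lambda_j(e_j^+M_j^++e_j^-M_j^-),\qquad \lambda e^\pm M^\pm\ge(1-\lambda)(e^\pm)^2.\tag{A.4}$$

Let $p_\pm=\Pr(\pm\varepsilon>0)$. If $\mathbf E|\varepsilon|=1$, then $1-2p_\pm r\le P_\pm(r)\le1$, so
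$$z\le1/e^\pm\le z+2p_\pm.\tag{A.5}$$

For symmetric laws we drop the signs and put $R=|\varepsilon|$. Adding the terms of $\psi$ in pairs gives $\psi(s)=\psi_0(|s|)-J$, where
$$\psi_0(r)=\sum_j\lambda_je_j(r-e_j)_+,\qquad J=\mathbf E\psi_0(R)=\sum_j(1-\lambda_j)e_j^2 .$$
The function $\psi_0$ is convex and vanishes at zero. Its largest slope is $L=\sum_j\lambda_je_j$.

Some laws constructed below are bounded and have atoms, but no atom lies at a nonzero $\mu_k$. Convolve such a law with $N(0,h^2)$ and let $h\to0$. The expectiles, the relevant $\omega_k$, $\mathbf E\psi^2$ and $V_0$ all converge. These laws may therefore be used to approach infima and suprema over $\mathcal F$ and $\mathcal F_s$.

### A.3. Proof of Theorem 4.1

*The lower end.* Let $F\in\mathcal F_s$ with $\mathbf ER=1$. Since $\mathbf{Var}\,\psi_0(R)\le L^2V_0$,
$$\mathrm{ARE}_K\ge(D/L)^2.\tag{A.6}$$
Put $y_j=1/e_j$ and $y_N=z_N=0$. The convex function $y\mapsto\mathbf E(yR-1)_+$ takes the value $z_j$ at $y_j$. For $j<N$, its derivative there is $M_j\le1$. Its chord slopes
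$$b_j=\frac{z_j-z_{j+1}}{y_j-y_{j+1}}$$
are therefore positive, nonincreasing in $j$, and at most $M_j$. Since $z_j-z_{j+1}=N/\{j(j+1)\}$, we have $e_j=e_j(b)$. Also $e_1\ge1/N$ by (A.5). Thus (A.4) and (A.6) give $\mathrm{ARE}_K\ge\ell_K$.

Conversely, take any feasible $b$. Put $b_0=1$, $e_j=e_j(b)$ and $y_j=1/e_j$. Give each point $e_j$ the mass $(b_{j-1}-b_j)y_j$. Summation by parts shows that these masses total $y_1-z_1\le1$. Place the remaining mass at zero, and call the resulting variable $R_0$. The same summation gives
$$\mathbf E(R_0-e_j)_++b_{N-1}=z_je_j,\qquad \mathbf E[R_0I(R_0>e_j)]+b_{N-1}=b_j .$$

Let $R$ equal $x$ with probability $(b_{N-1}+x^{-1/2})/x$, and $R_0$ otherwise. Attach a symmetric sign. Then $P(e_j)=z_je_j+x^{-1/2}+O(1/x)$. As $x\to\infty$, the expectiles of this law thus tend to $e_j$ strictly from above, and the corresponding values of $M$ tend to $b_j$. Also
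$$\mathbf ER\to1,\qquad V_0\sim b_{N-1}x,\qquad \mathbf{Var}\,\psi_0(R)\sim L^2b_{N-1}x .$$
Hence $\mathrm{ARE}_K$ tends to the squared ratio in (3).

*The upper end.* Again let $F\in\mathcal F_s$ with $\mathbf ER=1$. We start with the classical comparison of coefficients of variation under a star-shaped map. Both $r$ and $\psi_0(r)/r$ are nondecreasing. Chebyshev's association inequality under the size-biased law of $R$ gives $\mathbf E[R\psi_0(R)]\ge J\,\mathbf ER^2$, that is, $\mathbf{Cov}(\psi_0(R),R)\ge JV_0$. By Cauchy–Schwarz, $\mathbf{Var}\,\psi_0(R)\ge J^2V_0$, so $\mathrm{ARE}_K\le(D/J)^2$. It remains to prove
$$D\le CJ,\qquad C=\frac{2(2N-1)}{N+1}=\frac{4K}{K+3}.$$

Put $U_j=e_j/\lambda_j$, which equals $\mathbf E\max(R,e_j)$ by (A.3). Put also
$$F_j=\Pr(R\le e_j),\qquad \xi_j=\frac{F_j}{1-\lambda_jF_j},\qquad g_j=U_jM_j .$$
Since $M_j=U_j(1-\lambda_jF_j)$, we have $U_j^2=g_j(1+\lambda_j\xi_j)$. Hence
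$$CJ-D=\sum_j\lambda_j^2\{C(1-\lambda_j)-1\}g_j+C\sum_j\lambda_j^3(1-\lambda_j)\xi_jg_j.\tag{A.7}$$

The formulas for sums of squares and cubes give
$$\theta_j:=\sum_{i<j}\lambda_i^2\{C(1-\lambda_i)-1\}=\frac{j(j-1)(N-j)\{(2N-1)j-N+1\}}{2N^3(N+1)} .$$
In particular, $\theta_1=\theta_N=0$ and $0\le\theta_j\le NC\lambda_j^3(1-\lambda_j)$. The first sum in (A.7) therefore equals $-\sum_{j=2}^{N-1}\theta_j(g_j-g_{j-1})$.

Convexity of $r\mapsto\mathbf E\max(R,r)$ gives $U_j-U_{j-1}\le F_j(e_j-e_{j-1})$, which rearranges to $U_j-U_{j-1}\le\xi_jU_{j-1}/N$. Since $M_j\le M_{j-1}$,
$$g_j-g_{j-1}\le M_j(U_j-U_{j-1})\le\xi_jg_j/N .$$
Thus (A.7) is nonnegative.

For sharpness, let $R$ equal $0$ with probability $q$, and $1/(1-q)$ otherwise. Then $\psi_0(R)=JR$, so $\mathrm{ARE}_K=(D/J)^2$. Here $M_j=1$ and $e_j=\lambda_j/(1-q\lambda_j)$. As $q\to0$,
$$\frac DJ\to\frac{\sum\lambda_j^2}{\sum\lambda_j^2(1-\lambda_j)},$$
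which equals $C$ because $\theta_N=0$.

*Skewed laws.* Let $\varepsilon$ equal $1/(2p)$ with probability $p$, and $-1/(2-2p)$ otherwise. Then $M_j^\pm=1$, $e_j^+=1/(z_j+2p)$ and $e_j^-=1/(z_j+2-2p)$. The slope of $\psi$ at $-\infty$ is
$$\Lambda_p=\frac12\sum_j\{(1-\lambda_j)e_j^+-(1+\lambda_j)e_j^-\}.$$
As $p\to0$, both terms in the braces tend to $\lambda_j$. So $\Lambda_p\to0$, while $D$ has a positive limit.

Now fix $p$, mix in a mass $x^{-3/2}$ at $-x$, and recentre. As $x\to\infty$, the expectiles and $D$ converge to their previous values. Meanwhile $V_0\sim x^{1/2}$ and $\mathbf E\psi^2=x^{1/2}\{\Lambda_p^2+o(1)\}$. Hence $1/\mathrm{ARE}_K\to\Lambda_p^2/D^2$, which is arbitrarily small. ∎

### A.4. Proof of Corollary 4.2

For $K=3$, (3) is the minimum of $b_1^2$ over $[1/2,1]$.

For $K=19$, take a feasible $b$ and write $e_j=e_j(b)$. Since $b_i\le1$ and $1/e_1\le1+z_1$, we have $1/e_j\le1+z_j$, that is, $e_j\ge\lambda_j$. Moreover,
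$$\sum_j\lambda_je_jb_j=\sum_{j=1}^8\frac{e_j^2e_{j+1}}{(j+1)(e_{j+1}-e_j)}+\frac{e_9^2}{10}.$$
The function $r^2/(1-r)=\sum_{i\ge2}r^i$ is convex in $r^2$. Its tangent at $r=s/(1+s)$ yields
$$\frac{e_j^2e_{j+1}}{e_{j+1}-e_j}\ge\frac{(1+s)(2+s)}2e_j^2-\frac{s^3}{2(1+s)}e_{j+1}^2\qquad(s\ge0).$$

For $j=1,\dots,8$, use $s=1,\,2,\,3,\,4,\,4.56,\,3.3,\,2.06,\,0.94$. We obtain $\sum\lambda_je_jb_j\ge\sum A_je_j^2$, where, rounding down,
$$A=(1.5,\ 1.875,\ 2.05555,\ 2.15625,\ 1.75946,\ 0.20671,\ 0.17951,\ 0.13831,\ 0.07621).$$
Let $\gamma=0.4111$. Minimise $A_je_j^2-\gamma\lambda_je_j$ over $e_j\ge\lambda_j$ for $j\le5$, and over all $e_j$ for $j\ge6$. This gives
$$\begin{aligned}\sum_j\lambda_je_j(b_j-\gamma)&\ge\sum_{j\le5}(A_j-\gamma)\lambda_j^2-\gamma^2\sum_{j\ge6}\frac{\lambda_j^2}{4A_j}\\&\ge1.0598-0.55\gamma-4.932\gamma^2>0 .\end{aligned}$$
Thus $\ell_{19}\ge\gamma^2>0.1690$.

For the other direction, take
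$$e=(0.1,\,0.2,\,0.3,\,0.4,\,0.5,\,0.61,\,0.795,\,1.18,\,2.43).$$
It corresponds to the feasible vector with $b_1=\dots=b_4=1$ and $(b_5,\dots,b_9)\approx(0.924,0.624,0.435,0.319,0.270)$. Here $\sum\lambda_je_jb_j<1.8929$ and $\sum\lambda_je_j=4.6035$, so $\ell_{19}<0.1691$. ∎

### A.5. Proof of Theorem 4.3

Put
$$d_*=\tfrac23\big(\tfrac45\big)^5=\tfrac{2048}{9375},\qquad x=\min(N,v).$$
Let $\kappa=1$ in the symmetric case and $\kappa=2$ in the general case. We must show that the infimum is asymptotic to $4d_*/(\kappa\log x)$. We first prove two lemmas, in which $F\in\mathcal F$ and $\mathbf E|\varepsilon|=1$.

**Lemma 1.** *Let $\bar L=\max_\pm\sum_je_j^\pm$. Then*
$$\lambda\big(1-\sqrt{V_0}\big)\le e^\pm\le\lambda\big\{1+\sqrt{V_0/(2z)}\big\},\qquad \mathbf E\psi(\varepsilon)^2\le(\bar L+N)^2V_0 .$$

*Proof.* Let $\varsigma$ be the sign of $\varepsilon$. Then $|2p_\pm-1|=|\mathbf E\,\varsigma(1-|\varepsilon|)|\le\sqrt{V_0}$, and (A.5) gives the lower bound on $e^\pm$.

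Write $e^\pm=\lambda U$. We have
$$(\pm\varepsilon-\lambda U)_+\le(1-\lambda)(\pm\varepsilon)_++\lambda(|\varepsilon|-U)_+ .$$
Taking expectations and using (A.3) gives $z(U-1)\le2\mathbf E(|\varepsilon|-U)_+$. If $U>1$, the right side is at most $V_0/\{2(U-1)\}$, because $(a-b)_+\le a^2/(4b)$ for $b>0$. This proves the upper bound on $e^\pm$.

The function $\psi$ is $\bar L$-Lipschitz, so $\|\psi(\varepsilon)-\psi(\varsigma)\|_{L^2}\le\bar L\sqrt{V_0}$. Direct calculation gives
$$\psi(1)-\psi(-1)=\sum_j\{f_j(e_j^+)-f_j(e_j^-)\},\qquad f_j(e)=e-\lambda_je\min(e,1).$$
Each $f_j$ is 1-Lipschitz on $[0,\infty)$. By the bounds on $e^\pm$,
$$|\psi(1)-\psi(-1)|\le(\tfrac12+\sqrt2)N\sqrt{V_0}.$$
The standard deviation of $\psi(\varsigma)$ is therefore at most $N\sqrt{V_0}$. The triangle inequality for standard deviations completes the proof. ∎

**Lemma 2.** *If $1\le i_0\le9N/25$, then*
$$\frac1{2N}\sum_{j<N-i_0}\lambda_j(e_j^+M_j^++e_j^-M_j^-)\ge4\big(\tfrac45\big)^5\sqrt{1-i_0/N}-\tfrac{25}6\big(\tfrac45\big)^6-\frac1{i_0}.$$

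*Proof.* Let $h(\lambda)=\lambda^2/(1-\lambda)$. For either sign, $\lambda eM=h(\lambda)P(e)M(e)$. The product $P(e)M(e)$ is nonincreasing in $\lambda$ and at most one. Hence
$$N\int_{\lambda_j}^{\lambda_{j+1}}\lambda eM\,d\lambda\le\lambda_je_jM_j+h(\lambda_{j+1})-h(\lambda_j),$$
where the first term on the right is zero for $j=0$. Summing over $j<N-i_0$, we see that the left side of the lemma is at least $\mathcal I-1/i_0$, where
$$\mathcal I=\frac12\int_0^{1-i_0/N}\lambda(e^+M^++e^-M^-)\,d\lambda .$$

Put $t=1/\lambda$, $t_0=(1-i_0/N)^{-1}$ and $y_\pm(t)=1/e^\pm$. Equation (A.3) reads $t-1=2\mathbf E(\pm y_\pm\varepsilon-1)_+$. Since $F$ has a density, $y_\pm$ is continuously differentiable, with $y_\pm'=1/M^\pm$.

By (A.5), the average $y=(y_++y_-)/2$ satisfies $y\le t$. Since $(a,b)\mapsto1/(ab)$ is convex on the positive quadrant,
$$\mathcal I\ge\int_{t_0}^\infty\frac{dt}{t^3yy'} .$$

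Let $\chi(t)=\max(t,25/16)^{-5}$. The arithmetic–geometric mean inequality gives
$$\frac1{t^3yy'}\ge2t^{-3/2}\chi^{1/2}-\chi yy'.$$
The integral of the first term on the right is
$$4\big(\tfrac45\big)^5\big(t_0^{-1/2}-\tfrac45\big)+\tfrac23\big(\tfrac45\big)^6 .$$
For the second term, integration by parts and $y\le t$ give
$$\int_{t_0}^\infty\chi yy'\,dt\le\frac52\int_{25/16}^\infty t^{-6}y^2\,dt\le\frac56\Big(\frac45\Big)^6 .$$
Subtracting proves the lemma. ∎

*Lower bound in Theorem 4.3.* Let $\mathbf E|\varepsilon|=1$ and $V_0<v$. Set
$$i_0=\lceil N/\log x\rceil,\qquad T=\max_\pm\frac1N\sum_{j\ge N-i_0}(1-\lambda_j)(e_j^\pm)^2 .$$
As $x\to\infty$, we have $i_0\to\infty$ and $i_0/N\to0$. Lemma 2 and (A.4) give
$$D/N\ge d+T/\kappa,$$
where $d\to d_*$ and $d$ does not depend on $F$.

To bound $N^{-1}\sum_je_j^\pm$, we split the sum according to $i=N-j$.

- For $i>i_0$, (A.5) gives $e_j^\pm\le N/i$. These terms contribute at most $\log\log x$.
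- Terms with $i<N/x$ occur only if $x=v$. By Lemma 1, they satisfy $e_j^\pm\le1+\sqrt{vN/(2i)}$, and they contribute at most 3.
- By Cauchy–Schwarz, the terms with $N/x\le i\le i_0$ contribute at most $\sqrt{T(1+\log x)}$.

Lemma 1 and the inequality $d+T/\kappa\ge2\sqrt{dT/\kappa}$ now yield
$$\mathrm{ARE}_K^{-1/2}\le\frac{\bar L+N}{D}\le\frac{4+\log\log x}{d}+\sqrt{\frac{\kappa(1+\log x)}{4d}} .$$
This is the required lower bound.

*Upper bound in Theorem 4.3.* Let $R_*$ have the law (4). The function $F_*$ increases from 0 to 1 and is the derivative of $U(r)=r(1-c/r^2)^{-2}$. Since $U(r)-r\to0$, we have $\mathbf E\max(R_*,r)=U(r)$ for $r\ge16/25$. In particular, $\mathbf ER_*=U(16/25)=1$.

Let $M_*(r)=\mathbf E[R_*I(R_*>r)]$, and let $e_*(\lambda)$ solve (A.3) for the symmetrised $R_*$.

- For $\lambda\le16/25$, we have $e_*=\lambda$ and $M_*(e_*)=1$.
- For $\lambda>16/25$, we have $\lambda=(1-c/e_*^2)^2$, and $M_*=U-rU'$ gives $e_*M_*(e_*)=(4/5)^5\lambda^{-3/2}$.

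Hence $rM_*(r)$ is continuous and at most $16/25$, and
$$\int_0^1\lambda e_*M_*(e_*)\,d\lambda=\tfrac13\big(\tfrac45\big)^6+\tfrac25\big(\tfrac45\big)^5=d_*.\tag{A.8}$$

Put $\delta=(\kappa d_*/\log x)^{1/2}$ and $q=\delta/x$. Let $R_0$ be $R_*$ conditioned on $R_*\le\sqrt x$. Let $R$ be uniform on $[x-1,x]$ with probability $q$, and $R_0$ otherwise. Define $\varepsilon$ as follows.

- If $\kappa=1$, let $\varepsilon$ be $R$ or $-R$ with equal probabilities.
- If $\kappa=2$, let $\varepsilon$ be $R$ or $-R_0\,\mathbf ER/\mathbf ER_0$ with equal probabilities.

In both cases, $\varepsilon$ is bounded and has mean zero and a bounded density. Also $\mathbf E|\varepsilon|\to1$. Since $\mathbf ER_0^2\le\sqrt x$, we have $V_0\sim\delta x/\kappa$, which is less than $v$ for large $x$.

We first bound $D$. For large $x$, we have $\mathbf E(R_0-r)_+\le1/r$. Thus (A.3) gives $(z_j+q)e_j^+\le\delta+1/e_j^+$, and so $e_j^+\le\delta/(z_j+q)+z_j^{-1/2}$. Summing,
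$$\frac1N\sum_je_j^+\le\delta\log(1+1/q)+2=(1+o(1))\,\delta\log x.\tag{A.9}$$

The functions $P_\pm(r)$ converge pointwise to $\mathbf E(R_*-r)_+$, so $e^\pm(\lambda)\to e_*(\lambda)$ locally uniformly on $(0,1)$. By bounded convergence and (A.8), the part of $D/N$ that comes from the contribution of $R_0$ to $M_\pm$ is at most $d_*+o(1)$. The distant component adds at most $\delta$ to $M_+$, and it adds to $M_-$ only when $\kappa=1$. By (A.4) and (A.9),
$$D/N\le d_*+\delta^2(\log x)/\kappa+o(1)=2d_*+o(1).$$

We next bound $\psi$ from below on the distant component. Since $x$ exceeds every expectile,
$$\psi(x)=\sum_j\frac{1+\lambda_j}2e_j^+(x-e_j^+)-\sum_j\frac{1-\lambda_j}2e_j^-(x+e_j^-).$$
The second sum is $O(Nx)$, because $(1-\lambda_j)e_j^-\le2$ and $e_j^-\le x$.

In the first sum, keep only the terms with $N-j\ge N(\log x)/x$. For these, $e_j^+\le2/z_j\le2x/\log x$. Therefore
$$z_je_j^+\ge q(x-1-e_j^+)=(1-o(1))\delta.$$
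Over the same terms, $N^{-1}\sum\lambda_j/z_j=\sum\lambda_j^2/(N-j)\sim\log x$. It follows that
$$\psi(x)\ge(1-o(1))\,Nx\delta\log x .$$
The same bound holds throughout $[x-1,x]$, by (A.9) and $\psi'\le\sum e_j^+$. When $\kappa=1$, $\psi$ is even. Consequently
$$\mathbf E\psi^2\ge(1-o(1))\frac q\kappa(Nx\delta\log x)^2,$$
and
$$\mathrm{ARE}_K\le(1+o(1))\frac{4d_*^2}{\delta^2\log^2x}=(1+o(1))\frac{4d_*}{\kappa\log x}.$$

Finally, for fixed $v$, the constructed law is the same for all $N\ge v$. Letting $K\to\infty$ and then $v\to\infty$ proves the last assertion. ∎

### A.6. Proof of Proposition 4.4

The bound (A.6) holds with $D=\sum w_j\lambda_je_jM_j$ and $L=\sum w_j\lambda_je_j$. By (A.4), $D\ge\sum w_j(1-\lambda_j)e_j^2$, so Cauchy–Schwarz gives $L^2\le DW$. Hence $(D/L)^2\ge D/W$, and $e_j\ge\lambda_j$ gives the lower bound. For $w_j=1-\lambda_j$, this bound equals
$$\frac{(N+1)(N^2+1)}{5N^2(2N-1)}>\frac1{10}.$$

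For the upper bound, let $R_0$ be half-normal with mean one, and let $P_0$ and $M_0$ be its functions $P$ and $M$. Then $rM_0(r)\le\mathbf ER_0^2=\pi/2$. Let $R$ equal $xR_0$ with probability $\delta/x$, and $R_0$ otherwise. With a symmetric sign, this is a mixture of two centred normal laws.

Let $x\to\infty$ with $K$ and $\delta$ fixed. Then $P\to P_0+\delta$, $M\to M_0+\delta$ and $\mathbf{Var}\,\psi_0(R)\sim L^2\,\mathbf{Var}R$. The efficiency therefore tends to $(D/L)^2/(1+\delta)^2$, where $D$ and $L$ denote their limiting values.

In the limit, $e_j\ge\delta/z_j$. Thus
$$L\ge\delta W,\qquad D\le\frac\pi2\sum_jw_j\lambda_j+\delta L,$$
and hence
$$\frac DL\le\delta+\frac{\pi\sum_jw_j\lambda_j}{2\delta W}.$$
Minimising over $\delta$ completes the proof. ∎

## References

Berkes, I., Horváth, L., 2004. The efficiency of the estimators of the parameters in GARCH processes. *Annals of Statistics* 32, 633–655.

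Bickel, P.J., Lehmann, E.L., 1976. Descriptive statistics for nonparametric models. III. Dispersion. *Annals of Statistics* 4, 1139–1158.

Fan, J., Qi, L., Xiu, D., 2014. Quasi-maximum likelihood estimation of GARCH models with heavy-tailed likelihoods. *Journal of Business & Economic Statistics* 32, 178–191.

Hodges, J.L., Lehmann, E.L., 1956. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

Lei, C., Zhu, Q., to appear. On efficient estimation for Value-at-Risk via location-scale time series models. *Statistica Sinica*, doi:10.5705/ss.202024.0167.

Lin, F., Mou, W., 2025. Composite $L^p$-quantile regression, near quantile regression and the oracle model selection theory. arXiv:2510.17325.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Schwert, G.W., 1989. Why does stock market volatility change over time? *Journal of Finance* 44, 1115–1153.

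Tukey, J.W., 1960. A survey of sampling from contaminated distributions, in: *Contributions to Probability and Statistics*. Stanford University Press, pp. 448–485.

Wu, S., Zhang, Y., Zhao, J., Shen, L., 2018. Conditional tail-related risk estimation using composite asymmetric least squares and empirical likelihood. arXiv:1807.01666.

Xiao, Z., Koenker, R., 2009. Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. *Journal of the American Statistical Association* 104, 1696–1712.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 1108–1126.
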